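\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{Proof}{\noindent\textsc{Proof.}}{\mbox{ }\hfill$\Box$\vspace{2mm}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Derivative Design for Expected Utility Agents\\ with Hidden Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal minimizes a convex, law invariant risk measure by selling derivatives on her income to expected utility maximizers whose risk aversion she cannot observe. Single crossing fails in this screening problem. We assume that net payoffs lie in a given compact interval, that the risk measure is continuous under bounded pointwise perturbations of the income, and that the marginal utilities form a strictly totally positive kernel, as they do for exponential and power utility. For every distribution of types we prove that the constraints which keep an agent from imitating a less risk averse one do not affect the principal's minimal risk. Without them her problem is a convex program. It has an incentive compatible solution in which all claims and her retained position are non-decreasing in her income, and the solution is unique if the risk measure is strictly monotone. The result is sharp. With $n\ge4$ types, total positivity of order $n-1$ suffices and order $n-2$ does not, and none of the remaining incentive constraints can be omitted in general. For exponential and power utility we also determine the form of the optimal claims.
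\end{abstract}

\section{Introduction}

The issuer of a weather derivative or a catastrophe bond has to decide which payoffs to create and what to charge for them. When the buyers' preferences are known, this is a question of optimal risk sharing. For convex, law invariant risk measures there is an optimal allocation in which every position increases with the aggregate income (Jouini, Schachermayer and Touzi \cite{jst}), and for entropic risk measures the income is shared proportionally (Barrieu and El Karoui \cite{bek}). In an over-the-counter market, however, the issuer rarely knows how risk averse her customers are. She offers a catalogue and lets them choose.

Carlier, Ekeland and Touzi \cite{cet} brought the screening theory of Mussa and Rosen \cite{mr} and Rochet and Chon\'e \cite{rc} to this problem. Horst and Moreno-Bromberg \cite{hm} considered a principal who minimizes a risk measure of her aggregate position. They proved that an optimal catalogue exists and suggested the study of more general utility functions. Both papers assume mean-variance preferences. In \cite{hm} an agent's type then interacts with a claim only through its variance, and the principal can restrict herself to multiples of one security \cite{hm2}.

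Expected utility allows no such reduction. Agents with different exponential utilities disagree about the entire distribution of a payoff, and their ranking of two claims may switch any number of times as risk aversion grows. Indeed, single crossing over all lotteries confines the utility functions to an essentially two-dimensional space (Kartik, Lee and Rappoport \cite{klr}). The structural results on hidden risk attitudes that we know of avoid this difficulty. Stiglitz \cite{st} and Landsberger and Meilijson \cite{lm} study insurance for two types of expected utility maximizers. Gershkov, Moldovanu, Strack and Zhang \cite{gmsz} on security design, and Ghossoub, Li and Shi \cite{gls} on insurance, work with dual utility, which is additive on comonotone payoffs. The latter treat a continuum of types under a regularity condition. Backhoff-Veraguas, Beissner and Horst \cite{bbh} prove existence in general contract spaces and leave the structure of the contracts open.

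In this paper we analyze the model of \cite{hm} with expected utility agents and an arbitrary distribution of types. Claims are restricted only by liability bounds. Our main assumption is that the marginal utilities form a strictly totally positive kernel. Order two of this condition is the Arrow-Pratt ranking of the agents, and all orders hold for constant absolute and constant relative risk aversion. Agents who tolerate more risk are the better customers, so we call an incentive constraint \textsl{downward} if it keeps an agent from imitating a more risk averse one. Under a continuity condition on the risk measure, we show that only the downward constraints matter. This turns the principal's problem into a convex program. It also shows that the comonotonicity of optimal risk sharing survives adverse selection, so that the principal never needs to add noise to a security in order to screen.

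The result cannot be reached by the first order approach. We construct economies with any finite number of exponential agents in which \textsl{every} downward constraint, adjacent or not, binds and is indispensable. Nor is the Arrow-Pratt ranking enough: for each finite order of total positivity we give an economy in which upward constraints matter.

The closest methodological predecessors are Moore \cite{mo} and Matthews and Moore \cite{mm}. From them we take the plan of solving a problem with all the downward constraints, proving that profits are monotone in the type, and deducing the upward constraints. In \cite{mm} a contract consists of a price, a quality and a warranty, and the argument rests on the fact that the utility curves of two contracts cross at most twice. Yang \cite{y1,y2} proves that downward constraints suffice for one-dimensional allocations with single crossing and quasilinear utility, and uses this to identify multidimensional problems that reduce to one dimension. Working in units of utility goes back to Grossman and Hart \cite{gh}, and the link between ordered risk aversion and the absence of lotteries appears in Hellwig \cite{he}. Our new ingredient is Lemma \ref{key}, which needs no bound on the number of crossings. The optimality conditions express the utility differences between two claims as a totally non-negative matrix applied to the differences of the Lagrange multipliers. Complementary slackness then makes the influence of distant types a non-negative diagonal perturbation of this matrix, and this preserves the signs of the minors we need.

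Section \ref{Setup} describes the model and states the main theorem, which is proved in Section \ref{Main}. Section \ref{Examples} treats exponential and power utility, solves the entropic model of \cite{bek} with hidden risk aversion under a hazard rate condition, and constructs the economies that show sharpness. Section \ref{Conclusions} concludes. The appendix verifies total positivity for the standard families.

\section{The Microeconomic Setup}\label{Setup}

The \textsl{principal} has an income $W\in L^2(\Omega,\mathcal F,\Prob)$, where the probability space is standard and non-atomic. The \textsl{agents} have privately known types in a compact set $\Theta\subset[a,1]$, where $0<a<1$. The distribution $\mu$ of types is an arbitrary probability measure on $\Theta$.

An agent who buys a derivative $X$ at the price $\pi$ receives the net payoff $Y=X-\pi$, and we work with net payoffs throughout. We fix liability bounds $J=[y_-,y_+]$ with $y_-<0<y_+$. A \textsl{claim} is a random variable with values in $J$. It need not be a function of $W$. An agent of type $\theta$ assigns to it the utility
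\[
U(\theta,Y)=\E[u(\theta,Y)],\qquad u(\theta,y)=\int_0^y m(\theta,x)\,dx,
\]
where $m:\Theta\times J\to(0,\infty)$ is continuous and strictly decreasing in its second argument. His outside option is the claim $0$.

\begin{definition}
The marginal utilities satisfy {\rm(TP$_r$)} if
\[
\det\big(m(\theta_i,y_j)\big)_{i,j\le l}>0\quad\text{for all } l\le r,\quad \theta_1<\dots<\theta_l,\quad y_1>\dots>y_l .
\]
They satisfy {\rm(TP)} if this holds for every $r$.
\end{definition}

Condition (TP$_2$) says that $m(\theta,\cdot)/m(\theta',\cdot)$ is strictly increasing for $\theta<\theta'$, so that risk aversion increases with $\theta$. Condition (TP) holds for exponential and power utilities indexed by risk aversion. It also holds for agents with a common power or logarithmic utility and privately known wealth; see the appendix.

A \textsl{catalogue} is a jointly measurable family of claims $Y=\{Y(\theta)\}$. We identify catalogues that agree $\mu\otimes\Prob$-a.e. A catalogue is \textsl{incentive compatible} ({\bf IC}) if
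\begin{equation}\label{IC}
U(\theta,Y(\theta))\ge U(\theta,Y(\theta'))
\end{equation}
for all $\theta,\theta'$ in a set of full measure. It is \textsl{individually rational} ({\bf IR}) if $U(\theta,Y(\theta))\ge0$ on such a set. The principal's aggregate liability and her risk are
\[
\bar Y=\int_\Theta Y(\theta)\,\mu(d\theta)\qquad\text{and}\qquad R(Y)=\varrho(W-\bar Y).
\]
Here $\varrho:L^2\to\re\cup\{\infty\}$ is a convex, law invariant risk measure; in particular it is non-increasing and $\varrho(V+c)=\varrho(V)-c$ for $c\in\re$. We assume throughout that $\varrho(W)<\infty$ and that
\begin{equation}\label{cont}
\varrho(W+B_n)\to\varrho(W+B)\quad\text{whenever }B_n\to B\text{ a.s. and }\sup_n\|B_n\|_\infty<\infty .
\end{equation}
This holds for every real-valued convex risk measure on $L^2$, such as Average Value at Risk, because these are norm continuous \cite{rs}. It also holds for the entropic risk measure whenever that is finite at $W$. We call $\varrho$ \textsl{strictly monotone} if $\varrho(W+B)<\varrho(W+B')$ for all distinct $B\ge B'$ in $L^\infty$. A \textsl{pricing kernel} at a position $V$ is a probability density $Z$ such that
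\begin{equation}\label{kernel}
\varrho(V+B)\ge\varrho(V)-\E[ZB]\quad\text{for all }B\in L^\infty .
\end{equation}
For integrable $Z\ge0$ we write $C_Z(Y)=\E[Z\bar Y]$ for the \textsl{cost} of a catalogue.

The principal's problem is
\begin{equation}\label{P}
\inf\{R(Y)\mid Y\text{ is {\bf IC} and {\bf IR}}\}.
\end{equation}
Let $\D$ be the set of {\bf IR} catalogues that satisfy the downward constraints, that is, (\ref{IC}) for all $\theta<\theta'$ in a set of full measure. The \textsl{relaxed problem} is
\begin{equation}\label{RP}
\inf\{R(Y)\mid Y\in\D\}.
\end{equation}

\begin{thm}\label{main}
Assume {\rm(TP)}. The relaxed problem is a convex program in the variables $u(\theta,Y(\theta))$. It has a solution $Y^*$ that is incentive compatible, hence solves the principal's problem, and has the following properties.
\begin{enumerate}
\item The retained position $V^*=W-\bar Y^*$ and almost all claims $Y^*(\theta)$ are non-decreasing functions of $W$.
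\item There is a pricing kernel $Z$ at $V^*$ such that $Y^*$ minimizes $C_Z$ over $\D$. If $Z$ is constant, then $Y^*=0$. Otherwise the profit $\Pi(\theta)=-\E[ZY^*(\theta)]$ is strictly positive and non-increasing on a set of full measure.
\item If $\varrho$ is strictly monotone, then $Y^*$ is the only solution of {\rm(\ref{P})} and of {\rm(\ref{RP})}.
\end{enumerate}
If $\Theta$ has $n\ge3$ elements, {\rm(TP$_{n-1}$)} is sufficient for these conclusions.
\end{thm}

The next theorem shows that neither the set of incentive constraints nor the order of total positivity can be reduced. In both parts $\varrho$ is the entropic risk measure.

\begin{thm}\label{sharp}
\begin{enumerate}
\item For every $n\ge2$ there is an economy with $n$ types of exponential agents in which all $n(n-1)/2$ downward constraints bind at $Y^*$, and deleting any one of them strictly lowers the value of {\rm(\ref{RP})}.
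\item For every $n\ge4$ there is an economy with $n$ types that satisfies {\rm(TP$_{n-2}$)} and in which the value of {\rm(\ref{RP})} is strictly smaller than that of {\rm(\ref{P})}.
\end{enumerate}
\end{thm}

\begin{rem}
The null sets in the constraints are harmless. By Helly's theorem, the claims that are non-decreasing in $W$ form a compact subset of $L^2$. Each exceptional type therefore has a best choice among $0$ and the claims in the closure of the optimal catalogue. Assigning it to him makes the constraints hold for all types.
\end{rem}

\section{Proof of the Main Theorem}\label{Main}

We first pass to units of utility. Let $b(\theta,\cdot)$ be the inverse of $u(\theta,\cdot)$. It is strictly convex. For $\theta<\theta'$ the function $u(\theta,b(\theta',\cdot))$ is increasing and vanishes at $0$, and by (TP$_2$) it is convex. Jensen's inequality gives
\begin{equation}\label{IRdown}
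U(\theta',X)\ge0\quad\Longrightarrow\quad U(\theta,X)\ge0\qquad(\theta<\theta').
\end{equation}
Suppose next that $\tau$ is a probability measure on a jointly measurable family of claims, and define the claim $\hat X$ by $u(\theta',\hat X)=\int u(\theta',X)\,\tau(dX)$. Then Jensen's inequality also gives
\begin{equation}\label{mix}
\hat X\le\int X\,\tau(dX)\qquad\text{and}\qquad U(\theta,\hat X)\le\int U(\theta,X)\,\tau(dX)\quad(\theta\le\theta').
\end{equation}
The first inequality is strict at $\omega$ unless $X(\omega)$ is $\tau$-a.s. constant. The second is an equality for $\theta=\theta'$.

\begin{lemma}\label{convex}
In the variables $z(\theta)=u(\theta,Y(\theta))$ the set $\D$ is convex and weakly compact in $L^2(\mu\otimes\Prob)$. The functionals $R$ and $C_Z$ are convex and weakly lower semicontinuous on it. They are strictly convex if, respectively, $\varrho$ is strictly monotone and $Z>0$ a.s.
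\end{lemma}
\begin{Proof}
The convexity statements follow from (\ref{mix}), since $\varrho$ is convex and non-increasing. The set $\D$ contains $0$ and is bounded. By dominated convergence and (\ref{cont}), it is closed and the functionals are continuous under a.e. convergence, and hence in the norm topology. Convexity then gives the assertions about the weak topology.
\end{Proof}

We proceed in two steps. We first minimize the cost $C_Z$ for a given $Z$. We then show that the principal's risk is minimized by minimizing a suitable cost.

\subsection{Minimizing the cost for a given kernel}

\subsubsection{A determinant inequality}

Fix types $\theta_1<\dots<\theta_n$. We write $m_k$, $u_k$ and $U_k$ for the functions of type $\theta_k$.

\begin{lemma}\label{key}
Assume {\rm(TP$_{n-1}$)}, and let $p\ge1$ and $p+1<j\le n$. Let $\varphi=\sum_{k\le j}c_km_k$, and let $\Delta:J\to\re$ be bounded and measurable, with $\Delta(y)$ a non-negative multiple of $\varphi(y)$ for almost every $y$. Put $D_k=\int_J m_k\Delta\,dy$. Suppose that
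\[
c_kD_k\le0\quad(k\le p),\qquad c_k\ge0\quad(p<k<j),\qquad D_{p+1}\ge0 .
\]
Then $D_p\ge0$.
\end{lemma}
\begin{Proof}
Suppose that $D_p<0$. Then $c_p\ge0$.

The mean of an integrable random vector with values in a convex Borel subset of $\re^j$ belongs to that set \cite[Theorem 10.2.6]{du}. Hence $D=(D_k)_{k\le j}$ lies in the convex cone generated by the vectors $\varphi(y)(m_k(y))_{k\le j}$, $y\in J$. There are thus points $y_1>\dots>y_N$ and weights $w_s>0$ with
\begin{equation}\label{quad}
D_k=\sum_{s=1}^N w_s\varphi(y_s)m_k(y_s),\qquad k\le j .
\end{equation}
In other words $D=Gc$, where $G_{kl}=\sum_s w_sm_k(y_s)m_l(y_s)$. By the Cauchy-Binet formula, a minor of $G$ of order at most $n-1$ is positive if its order is at most $N$, and zero otherwise.

Let $L=\{k<p\mid c_k\ne0\}$. Put $t_k=-D_k/c_k\ge0$ for $k\in L$ and $t_k=0$ otherwise, and let $M=G+\operatorname{diag}(t)$. Then
\begin{equation}\label{Mc}
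(Mc)_k=0\quad(k\in L),\qquad (Mc)_k=D_k\quad(k\ge p).
\end{equation}
For sets $I,I'\subset\{p,\dots,j\}$ that both have one or both have two elements, let $[I\,|\,I']$ be the minor of $M$ with rows $L\cup I$ and columns $L\cup I'$. Since $L$ precedes $I$ and $I'$, the numbers $t_k$ lie on the diagonal of this submatrix. Expanding in them,
\begin{equation}\label{minor}
[I\,|\,I']=\sum_{A\subset L}\Big(\prod_{k\in L\setminus A}t_k\Big)\det G_{A\cup I,\,A\cup I'}\ \ge\ 0 .
\end{equation}
All the minors of $G$ that occur here have order at most $p+1\le n-1$.

Now consider the square matrix with rows $L\cup\{p,p+1\}$ whose columns are, in this order, the columns of $M$ indexed by $L$, the vector $Mc$, and the $j$-th column of $M$. We compute its determinant in two ways. We expand along $Mc$ and use (\ref{Mc}), or we write $Mc$ as a combination of the columns of $M$ and use linearity. This yields
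\[
D_p\,[p+1\,|\,j]-D_{p+1}\,[p\,|\,j]=\sum_{l=p}^{j-1}c_l\,[p,p+1\,|\,l,j]\ \ge\ 0 .
\]
Therefore $D_p\,[p+1\,|\,j]\ge0$. We reach a contradiction by showing that $[p+1\,|\,j]>0$.

Let $A_0=\{k\in L\mid D_k=0\}$. If $|A_0|\ge N$, then $N$ of the equations (\ref{quad}) form a homogeneous system with an invertible matrix for the numbers $w_s\varphi(y_s)$. This gives $D=0$, which is impossible. So $|A_0|+1\le N$, and the term $A=A_0$ in the expansion (\ref{minor}) of $[p+1\,|\,j]$ is positive.
\end{Proof}

\subsubsection{Finitely many types}

\begin{prop}\label{finite}
Let $\mu$ have masses $\mu_i>0$ at $\theta_1<\dots<\theta_n$ and no others, and let $Z>0$ be integrable. The minimizer $(Y_1,\dots,Y_n)$ of $C_Z$ over $\D$ is incentive compatible, each $Y_i$ is a non-increasing function of $Z$, and
\begin{equation}\label{costs}
\E[ZY_1]\le\dots\le\E[ZY_n]\le0 .
\end{equation}
Moreover, there are $\alpha_i,\beta_{ki}\ge0$ such that $Y_i$ almost surely maximizes
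\begin{equation}\label{virtual}
y\mapsto\int_0^y\varphi_i(x)\,dx-Zy\quad\text{over }J,\qquad\text{where }\varphi_i=\alpha_im_i-\sum_{k<i}\beta_{ki}m_k .
\end{equation}
\end{prop}
\begin{Proof}
By Lemma \ref{convex} the minimizer exists and is unique. In units of utility there are finitely many convex constraints, and strictly decreasing positive constant claims satisfy all of them strictly. By the Kuhn-Tucker theorem there are multipliers $\lambda_{ki}\ge0$ for the constraints $U_k(Y_k)\ge U_k(Y_i)$, $k<i$, and $\eta_i\ge0$ for $U_i(Y_i)\ge0$. They vanish on slack constraints, and $Y$ minimizes the Lagrangian. Minimizing the Lagrangian type by type and state by state gives (\ref{virtual}) with
\[
\alpha_i=\frac{\eta_i+\sum_{j>i}\lambda_{ij}}{\mu_i},\qquad \beta_{ki}=\frac{\lambda_{ki}}{\mu_i}.
\]
As a function of $u_i(y)$, the objective in (\ref{virtual}) is strictly concave, with derivative $(\varphi_i(y)-Z)/m_i(y)$. Hence, for $y$ in the interior of $J$,
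\begin{equation}\label{level}
Y_i>y\quad\Longleftrightarrow\quad Z<\varphi_i(y).
\end{equation}
In particular $Y_i$ is a non-increasing function of $Z$.

We claim that
\begin{equation}\label{adjacent}
U_p(Y_{p+1})\ge U_p(Y_j)\quad\text{for all }j>p+1 .
\end{equation}
Put $i=p+1$, $\varphi=\varphi_i-\varphi_j=\sum_{k\le j}c_km_k$ and $\Delta(y)=\Prob[Y_i>y]-\Prob[Y_j>y]$. By (\ref{level}), $\Delta(y)$ is a non-negative multiple of $\varphi(y)$, and by Fubini's theorem
\[
D_k=\int_Jm_k\Delta\,dy=U_k(Y_i)-U_k(Y_j).
\]
For $k\le p$ we have $c_k=\beta_{kj}-\beta_{ki}$. If $c_k>0$, then $\lambda_{kj}>0$, so $U_k(Y_j)=U_k(Y_k)\ge U_k(Y_i)$ and $D_k\le0$. In the same way $c_k<0$ implies $D_k\ge0$. Further, $c_i=\alpha_i+\beta_{ij}\ge0$, and $c_k=\beta_{kj}\ge0$ for $i<k<j$. Finally $D_i\ge0$ is a downward constraint. Lemma \ref{key} gives (\ref{adjacent}).

By (\ref{adjacent}) and (\ref{IRdown}), the catalogue stays in $\D$ if $Y_p$ is replaced by $Y_{p+1}$. It also stays in $\D$ if $Y_n$ is replaced by $0$. Optimality now implies (\ref{costs}).

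Suppose that $Y$ is not {\bf IC}. Let $l$ be the smallest index of a type who strictly prefers another claim, and let $Y_k$ be his favorite. Then $k<l$. Replace $Y_l$ by $Y_k$. All constraints of type $\theta_l$ now hold, and by the choice of $l$ no smaller type prefers $Y_k$ to his own claim. The new catalogue belongs to $\D$ and, by (\ref{costs}), costs no more than $Y$. This contradicts uniqueness.
\end{Proof}

\subsubsection{General distributions of types}

For integrable $Z\ge0$ let $\K$ be the set of claims that are non-increasing functions of $Z$. It is compact in $L^2$ by Helly's theorem. The maps $(\theta,X)\mapsto U(\theta,X)$ and $X\mapsto\E[ZX]$ are continuous on $\Theta\times\K$ and $\K$.

\begin{prop}\label{general}
Let $Z\ge0$ be integrable and let $Y$ minimize $C_Z$ over $\D$. There is a set $\Gamma\subset\Theta\times\K$ with the following properties.
\begin{enumerate}
\item Every point of $\Gamma$ is a limit of pairs $(\theta_n,X_n)$, where $X_n$ is the optimal claim of type $\theta_n$ in a problem with finitely many types and kernel $Z+\varepsilon_n$, and $\varepsilon_n\downarrow0$.
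\item If $(\theta,X),(\theta',X')\in\Gamma$, then $U(\theta,X)\ge\max\{U(\theta,X'),0\}$ and $\E[ZX]\le0$. If also $\theta<\theta'$, then $\E[ZX]\le\E[ZX']$.
\item For almost every $\theta$ there is $(\theta,X)\in\Gamma$ with $Y(\theta)=X$ a.s. on $\{Z>0\}$.
\end{enumerate}
In particular, if $Z>0$ a.s., then $Y$ is {\bf IC} and $Y(\theta)\in\K$ for almost every $\theta$.
\end{prop}
\begin{Proof}
Let $\Theta_0$ be a set of full measure on which $Y$ satisfies the constraints of $\D$. Applying the law of large numbers to empirical measures, we find probability measures $\mu^n$ with finite support in $\Theta_0$ such that $\mu^n\to\mu$ weakly and $\int\E[ZY(\theta)]\,\mu^n(d\theta)\to C_Z(Y)$.

Let $Y^n$ be the minimizer for $\mu^n$ and $Z+1/n$, and let $\sigma^n$ be the law of $(\theta,Y^n(\theta))$ under $\mu^n$. Along a subsequence, $\sigma^n$ converges weakly to a measure $\sigma=\mu(d\theta)\sigma_\theta(dX)$ on $\Theta\times\K$. Let $\Gamma$ be its support. Each of its points is a limit of points in the supports of the $\sigma^n$. This gives (i), and (ii) follows from Proposition \ref{finite} by continuity. The restriction of $Y$ is feasible in each finite problem, so
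\begin{equation}\label{cheaper}
\int\E[ZX]\,\sigma(d\theta,dX)\le C_Z(Y).
\end{equation}
Since $\K$ is separable, we may choose versions of its elements that are jointly measurable in $(X,\omega)$. Define a catalogue $\hat Y$ by
\[
u(\theta,\hat Y(\theta))=\frac12u(\theta,Y(\theta))+\frac12\int u(\theta,X)\,\sigma_\theta(dX).
\]
By (ii) and (\ref{mix}) it belongs to $\D$. By (\ref{mix}) and (\ref{cheaper}) its cost is at most $C_Z(Y)$. As $Y$ is optimal, the first inequality in (\ref{mix}) must be an equality a.e. on $\Theta\times\{Z>0\}$. Hence $X=Y(\theta)$ a.s. on $\{Z>0\}$ for $\sigma$-almost all $(\theta,X)$, which proves (iii).
\end{Proof}

\subsection{Minimizing the overall risk}

The pricing kernels of risk measures such as Average Value at Risk may vanish on sets of positive probability. We therefore add to the risk a small multiple of $C_1(Y)=\E[\bar Y]$.

\begin{lemma}\label{support}
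Let $\varepsilon\ge0$ and let $Y$ minimize $R+\varepsilon C_1$ over $\D$. There is a pricing kernel $Z$ at $V=W-\bar Y$ such that $Y$ minimizes $C_{Z+\varepsilon}$ over $\D$. For $\omega,\omega'$ outside a null set, $Z(\omega)<Z(\omega')$ implies $V(\omega)\ge V(\omega')$.
\end{lemma}
\begin{Proof}
The function $\Phi(B)=\varrho(W-B)$ is convex and Lipschitz on $L^\infty$. Let $\mathcal A$ be the set of all $B\in L^\infty$ that dominate the aggregate liability of some catalogue in $\D$. It is convex by (\ref{mix}), and $\bar Y$ minimizes $\Phi+\varepsilon\E$ over it. By the sum rule for subdifferentials there is $\ell\in\partial\Phi(\bar Y)\subset(L^\infty)^*$ such that $\bar Y$ minimizes $\ell+\varepsilon\E$ over $\mathcal A$. Monotonicity and cash invariance give $\ell\ge0$ and $\ell(1)=1$. For events $A_n\downarrow\emptyset$, condition (\ref{cont}) yields
\[
0\le\ell(1_{A_n})\le\Phi(\bar Y+1_{A_n})-\Phi(\bar Y)\to0 .
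\]
Thus $\ell$ has a density $Z$, which is the required kernel.

For the last assertion it suffices to show that, for all rational $s,t$, one of the events $\{V\le s,Z\le t\}$ and $\{V>s,Z>t\}$ is null. Otherwise they contain sets $A$ and $A'$ of the same positive probability on which $V$ is bounded. Let $T$ be a measure preserving involution that exchanges $A$ and $A'$ and fixes the other states, and put $B=V\circ T-V$. Then $\varrho(V+B)=\varrho(V)$ by law invariance, whereas
\[
\E[ZB]=\E\big[(Z-Z\circ T)(V\circ T-V)1_A\big]<0 .
\]
This contradicts (\ref{kernel}).
\end{Proof}

We now prove Theorem \ref{main}. Convexity and part (iii) follow from Lemma \ref{convex}, once we have found an incentive compatible solution of (\ref{RP}).

\medskip\noindent\textsl{Step 1: The perturbed problem.}
Let $\varepsilon>0$ and let $Y$ minimize $R+\varepsilon C_1$ over $\D$. By Lemma \ref{support} and Proposition \ref{general}, $Y$ is {\bf IC} and almost all its claims are non-increasing functions of $Z$. We claim that, for almost all $(\theta,\omega,\omega')$,
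\begin{equation}\label{comon}
W(\omega)\le W(\omega')\quad\Longrightarrow\quad Y(\theta,\omega)\le Y(\theta,\omega')\ \text{ and }\ V(\omega)\le V(\omega').
\end{equation}
If $Z(\omega)>Z(\omega')$, both inequalities are already known. If $Z(\omega)=Z(\omega')$, the claims agree in the two states, and $V=W-\bar Y$ gives the second inequality. If $Z(\omega)<Z(\omega')$, the reverse inequalities hold. Since $W=V+\bar Y$, they must then be equalities.

\medskip\noindent\textsl{Step 2: Removing the perturbation.}
Let $\varepsilon_n\downarrow0$, and let $z^n$ be the corresponding minimizers in units of utility. We regard $R$ and $C_1$ as functions of these variables. Along a subsequence $z^n$ converges weakly to some $z^*\in\D$. Since $C_1$ is bounded and $R$ is weakly lower semicontinuous, $z^*$ solves (\ref{RP}). From
\[
R(z^n)+\varepsilon_nC_1(z^n)\le R(z^*)+\varepsilon_nC_1(z^*)\le R(z^n)+\varepsilon_nC_1(z^*)
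\]
we get $C_1(z^n)\le C_1(z^*)$. Convexity and weak lower semicontinuity of $C_1$ then give
\[
\int\E\Big[\tfrac12b(\theta,z^n)+\tfrac12b(\theta,z^*)-b\big(\theta,\tfrac12(z^n+z^*)\big)\Big]\mu(d\theta)\to0 .
\]
The integrand is non-negative. For every $\delta>0$, strict convexity and compactness bound it below by a positive constant on $\{|z^n-z^*|\ge\delta\}$. So $z^n\to z^*$ in measure, and a.e. along a further subsequence. The corresponding catalogue $Y^*$ therefore inherits {\bf IC} and (\ref{comon}). Property (\ref{comon}) says that $Y^*(\theta)$ and $V^*$ are a.s. non-decreasing functions of $W$; the value of each function at $w$ is the essential supremum over $\{W\le w\}$. This proves (i).

\medskip\noindent\textsl{Step 3: Profits.}
Apply Lemma \ref{support} to $Y^*$ with $\varepsilon=0$, and let $Z$ be the resulting kernel. By Proposition \ref{general}, $\Pi$ is non-negative and non-increasing on a set $\Theta_0$ of full measure. If $Z$ is constant, almost all claims are constant. They are non-negative by {\bf IR} and non-positive because $\Pi\ge0$, so $Y^*=0$.

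Let $Z$ be non-constant, and suppose that $\Theta_1=\{\theta\in\Theta_0\mid\Pi(\theta)=0\}$ has positive measure. The types in $\Theta_1$ are larger than all other types in $\Theta_0$. Choose a bounded $\xi$ with $\E[\xi]=0$ and $\E[Z\xi]<0$. Uniform continuity of $m$ gives $\sup_\theta|U(\theta,t\xi)|=o(t)$ as $t\downarrow0$. Hence there are non-negative $\delta_t$ and $\eta_t$, both $o(t)$, such that
\[
0\le U(\theta,t\xi+\delta_t)\le\eta_t\,u(\theta,y_+)\quad\text{for all }\theta .
\]
Give the claim $t\xi+\delta_t$ to every type in $\Theta_1$. Give every other type the claim with utility $(1-\eta_t)u(\theta,Y^*(\theta))+\eta_tu(\theta,y_+)$. By (\ref{mix}) and the last display, this catalogue belongs to $\D$. Its cost is
\[
C_Z(Y^*)+t\mu(\Theta_1)\E[Z\xi]+o(t),
\]
which is less than $C_Z(Y^*)$ for small $t$. This contradiction proves (ii).

\medskip
Apart from (TP$_2$), total positivity was used only in Lemma \ref{key}. This gives the last sentence of the theorem and completes the proof.\hfill$\Box$

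\section{Examples}\label{Examples}

We first describe the optimal claims for the two classical families of utility functions, and then specialize to an entropic principal. The last subsection proves Theorem \ref{sharp}.

\subsection{Exponential and power utility}

Let $m(\theta,y)=e^{-\theta g(y)}$, where $g$ is continuous and strictly increasing. The choice $g(y)=y$ gives absolute risk aversion $\theta$. The choice $g(y)=\kappa\log(1+y/w)$, with $\kappa>0$ and $w>-y_-$, gives relative risk aversion $\kappa\theta$ and initial wealth $w$. For $A\in\re$ and a finite measure $\nu$ on $[0,1]$ we put
\[
\psi_{A,\nu}(x)=A-\int\frac{e^{sx}-1}{s}\,\nu(ds),
\]
where the integrand is $x$ at $s=0$. This function is entire, and on $\re$ it is concave and non-increasing.

\begin{thm}\label{shape}
Let $m=e^{-\theta g}$, let $Y^*$ and $Z$ be as in Theorem \ref{main}, and suppose that $Z$ is not constant. There is a set of types of full measure on which the following hold.
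\begin{enumerate}
\item For each $\theta$ there is a function $\psi_\theta=\psi_{A,\nu}$, with $\nu$ carried by $[0,\theta-a]$, such that a.s. on $\{Z>0\}$ the payoff $Y^*(\theta)$ maximizes
\[
y\mapsto\int_0^ye^{-\theta g(x)}\psi_\theta(g(x))\,dx-Zy\quad\text{over }J .
\]
\item Two distinct types do not receive the same claim, unless that claim takes only finitely many values on $\{Z>0\}$ up to a null set.
\end{enumerate}
\end{thm}
\begin{Proof}
(i) Take $\theta$ with $\Pi(\theta)>0$, and take $X$ and $(\theta_n,X_n)\to(\theta,X)$ as in Proposition \ref{general}. Each function $\varphi_i$ in (\ref{virtual}) has the form $e^{-\theta_ig}\psi_{A,\nu}(g)$. Here $A=\alpha_i-\sum_k\beta_{ki}$, and $\nu$ has mass $\beta_{ki}(\theta_i-\theta_k)$ at $\theta_i-\theta_k$. Let $(A_n,\nu_n)$ be the pair that belongs to $X_n$, and let $N_n=1+|A_n|+\nu_n([0,1])$. Along a subsequence $X_n\to X$ a.s. and
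\[
\frac1{N_n}(1,A_n,\nu_n)\to(\tau,A,\nu),\qquad \tau+|A|+\nu([0,1])=1,
\]
with weak convergence of the measures. The limit $\nu$ is carried by $[0,\theta-a]$. The objectives (\ref{virtual}), divided by $N_n$, converge uniformly on $J$. Hence $X$ a.s. maximizes
\[
\int_0^ye^{-\theta g}\psi_{A,\nu}(g)\,dx-\tau Zy .
\]
If $\tau=0$, then $\psi_{A,\nu}$ is a non-zero constant or strictly decreasing. The maximizer is then unique and independent of $\omega$. So $X$ is a constant, which is non-negative by Proposition \ref{general} (ii). This contradicts $\Pi(\theta)>0$. Thus $\tau>0$, and we divide by it.

(ii) Let $\theta<\theta'$ share a claim that takes infinitely many values on $\{Z>0\}$. The first order conditions at its interior values give
\[
e^{-\theta x}\psi_\theta(x)=e^{-\theta'x}\psi_{\theta'}(x)>0
\]
at infinitely many points of the compact set $g(J)$. Both sides are entire, so they agree everywhere. Since $\psi_{\theta'}$ is non-increasing and somewhere positive, $\psi_\theta$ grows exponentially as $x\to-\infty$. But $\psi_{A,\nu}(x)\le A+|x|\,\nu([0,1])$ for $x\le0$.
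\end{Proof}

Part (ii) needs no condition on $\mu$. This is in contrast to the model of Mussa and Rosen \cite{mr}, where irregular distributions lead to bunching.

\subsection{An entropic principal}

In this subsection $m(\theta,y)=e^{-\theta y}$ and $\varrho(V)=\gamma^{-1}\log\E[e^{-\gamma V}]$ with $\gamma>0$, and $W$ is bounded and not constant. We write $\operatorname{osc}$ for the difference between the essential supremum and infimum, put $d=\gamma\operatorname{osc}(W)/a$, and assume that $J\supset[-2d,2d]$. The risk measure is strictly monotone, and its only pricing kernel at $V^*$ is $Z=e^{-\gamma V^*}/\E[e^{-\gamma V^*}]$.

With observable types, agent $\theta$ would hold $\gamma/\theta$ times the principal's position up to a constant, and all positions would be affine in $W$ \cite{bek}. With hidden types the principal sells a concave claim and keeps a convex one.

\begin{cor}\label{entropic}
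For every $\mu$, the catalogue $Y^*$ is optimal among all bounded {\bf IC} and {\bf IR} catalogues, so the liability bounds play no role. Almost every claim is a strictly increasing, concave function of $V^*$ with slope at most $\gamma/\theta$. The aggregate liability is a concave function of $W$, and $V^*$ is a convex function of $W$. If the law of $W$ has infinite support, the claims are pairwise distinct on a set of types of full measure.
\end{cor}
\begin{Proof}
If $Z$ were constant, then $Y^*=0$ and $W=V^*$ would be constant. So Theorem \ref{shape} applies. The set $\{\psi_\theta>0\}$ is not empty, because $Y^*(\theta)=y_-$ would violate {\bf IR}. It is therefore an interval that is unbounded below. The function $\theta y-\log\psi_\theta(y)$ maps this interval onto $\re$, is convex, and has slope at least $\theta$. Its inverse $\chi_\theta$ is strictly increasing and concave, with slope at most $1/\theta$. By Theorem \ref{shape} (i), $Y^*(\theta)$ is the point of $J$ closest to $\chi_\theta(-\log Z)$.

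Theorem \ref{main} (i) gives $\operatorname{osc}(V^*)\le\operatorname{osc}(W)$, hence $\operatorname{osc}(Y^*(\theta))\le d$. The essential supremum of $Y^*(\theta)$ is non-negative by {\bf IR}, and its essential infimum is negative because $\Pi(\theta)>0$. Thus $|Y^*|\le d$ and $Y^*(\theta)=\chi_\theta(-\log Z)$. The same bound holds for every larger $J$, so by uniqueness the solution does not change when $J$ is enlarged.

It follows that $W=V^*+\bar Y^*$ is a strictly increasing, concave function of $V^*$. Hence $V^*$ is convex in $W$ and $\bar Y^*$ is concave in $W$. If $W$ takes infinitely many values, so do $V^*$ and the claims, and Theorem \ref{shape} (ii) applies.
\end{Proof}

Under a hazard rate condition the claims can be written down in terms of the pricing kernel. Let $\Lambda$ be Lambert's function, the inverse of $x\mapsto xe^x$ on $(0,\infty)$.

\begin{prop}\label{lambert}
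Suppose that $\mu$ has a positive continuous density $f$ on $\Theta=[a,1]$, with distribution function $F$, and that $h(\theta)=F(\theta)/(\theta f(\theta))$ is non-decreasing. For $\theta>a$ let $k(\theta)>0$ solve $\E[Z/\Lambda(kZ)]=h(\theta)$. Then, for almost every $\theta$, the claim $Y^*(\theta)$ differs by a constant price from
\[
X(\theta)=-\frac1\theta\,\Lambda\big(k(\theta)Z\big).
\]
\end{prop}
\begin{Proof}
The function $k\mapsto\E[Z/\Lambda(kZ)]$ decreases strictly from $\infty$ to $0$. So $k(\theta)$ is well defined and non-increasing. For a bounded $X$ put
\[
e(\theta,X)=-\frac1\theta\log\E[e^{-\theta X}],\qquad Q=\frac{e^{-\theta X}}{\E[e^{-\theta X}]},\qquad H(\theta,X)=\E[Q\log Q].
\]
Then $X=e(\theta,X)-\theta^{-1}\log Q$ and $\partial_\theta e=-H/\theta^2$.

Let $Y$ be {\bf IC} and {\bf IR}, with associated densities $Q(\theta)$. Let $v(\theta)$ be the supremum of $e(\theta,Y(\theta'))$ over the types $\theta'$ in the set where the constraints hold. The function $v$ is Lipschitz and non-negative, and $v'(\theta)=-H(\theta,Y(\theta))/\theta^2$ a.e. by the envelope theorem. Integration by parts gives
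\begin{equation}\label{envelope}
C_Z(Y)=v(1)+\int_a^1\frac{f(\theta)}\theta\,\E\big[h(\theta)Q(\theta)\log Q(\theta)-Z\log Q(\theta)\big]\,d\theta .
\end{equation}
The expectation is strictly convex in the density $Q$, and is minimal if $h\log Q-Z/Q$ is constant. The density associated with $X(\theta)$ is $Q=e^{\Lambda(kZ)}/(kh)$. It satisfies $Z/Q=h\Lambda(kZ)$, so it is the unique minimizer.

Now define $Y(\theta)$ by adding to $X(\theta)$ the constant for which
\[
e(\theta,Y(\theta))=v(\theta):=\int_\theta^1s^{-2}H(s,X(s))\,ds .
\]
As a function of $-\log Z$, the payoff $X(\theta)$ has slope $\theta^{-1}\Lambda(kZ)/(1+\Lambda(kZ))$. This slope lies in $(0,1/\theta)$ and is non-increasing in $\theta$. Since $\operatorname{osc}(\log Z)\le ad$, we get $\operatorname{osc}(X(\theta))\le d$ and $H(\theta,X(\theta))\le ad$. Hence $0\le v\le d$ and $|Y|\le2d$.

For $\theta<\theta'$, both $X(\theta')$ and $B=X(\theta)-X(\theta')$ are non-increasing in $Z$. Along $X_t=X(\theta')+tB$, $0\le t\le1$, the derivative of $H(s,X_t)$ is $s^2$ times the covariance of $X_t$ and $B$ under the associated density. It is therefore non-negative, and $H(s,X(\cdot))$ is non-increasing. For any two types, in either order,
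\[
v(\theta)-e(\theta,Y(\theta'))=\int_{\theta'}^\theta s^{-2}\big(H(s,X(\theta'))-H(s,X(s))\big)\,ds\ge0 .
\]
So $Y$ is {\bf IC} and {\bf IR}, and it is the only minimizer of (\ref{envelope}) among such catalogues. By Theorem \ref{main} (ii), $Y^*=Y$.
\end{Proof}

The proposition covers the uniform distribution used in \cite{hm}, for which $h(\theta)=1-a/\theta$. With observable types agent $\theta$ would buy $-\theta^{-1}\log Z$, so adverse selection replaces the logarithm by Lambert's function.

\subsection{Economies in which the main theorem is sharp}

We construct the examples for Theorem \ref{sharp} backwards from their optimality conditions. Let $\varrho(V)=\log\E[e^{-V}]$, and let $Z$ be uniform on $[0,2]$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. Marginal utilities are first defined on $[0,1]$, and this interval is then translated to become $J$.

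\begin{lemma}\label{inverse}
Let $m_1,\dots,m_n$ be smooth, positive, strictly decreasing functions on $[0,1]$ that satisfy {\rm(TP$_2$)}. Let
\begin{equation}\label{qform}
q_i=\alpha_im_i-\sum_{k<i}\beta_{ki}m_k,\qquad\alpha_i>0,\quad\beta_{ki}\ge0,
\end{equation}
take values in $(0,1)$, with $\beta_{kn}>0$ for all $k<n$. Suppose that $\ip{m_k}{q_k-q_i}\ge0$ for $k<i$, with equality if $\beta_{ki}>0$. Then there are a translate $J$ of $[0,1]$, weights $\mu_i>0$, an income $W$ and a catalogue $Y\in\D$ with survival functions $q_i$, such that
\begin{equation}\label{gap}
R(\tilde Y)\ge R(Y)+\sum_i\mu_i\|\tilde q_i-q_i\|^2
\end{equation}
for every $\tilde Y\in\D$ with survival functions $\tilde q_i$.
\end{lemma}
\begin{Proof}
Since $0<q_n<1$, there is $y_0\in(0,1)$ such that $q_0=1_{[0,y_0)}$ satisfies $\ip{m_n}{q_n-q_0}=0$. We move the origin to $y_0$. A claim $X$ with survival function $q(y)=\Prob[X>y]$ then has
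\[
U_k(X)=\ip{m_k}{q-q_0},\qquad\E[ZX]=y_-+\int_J\E[Z1_{\{X>y\}}]\,dy\ge y_-+\|q\|^2 .
\]
Equality holds if $\{X>y\}=\{Z<2q(y)\}$ for all interior $y$. By (TP$_2$), $q_i/m_i$ is non-increasing, so $q_i$ is decreasing. We may thus define $Y_i$ by $\{Y_i>y\}=\{Z<2q_i(y)\}$. The hypotheses and (\ref{IRdown}) show that $Y\in\D$.

Define positive weights by $\mu_k\alpha_k=\sum_{i>k}\mu_i\beta_{ki}$ for $k<n$ and $\sum_i\mu_i=1$, and let $W=\bar Y-\log Z$. Then $R(Y)=0$, and Jensen's inequality gives
\[
R(\tilde Y)=\log\E\Big[Ze^{\sum_i\mu_i(\tilde Y_i-Y_i)}\Big]\ge\sum_i\mu_i\big(\|\tilde q_i\|^2-\|q_i\|^2\big).
\]
This implies (\ref{gap}), because the choice of the weights yields
\[
\sum_i\mu_i\ip{q_i}{\tilde q_i-q_i}=\sum_{k<i}\mu_i\beta_{ki}\ip{m_k}{\tilde q_k-\tilde q_i}+\mu_n\alpha_n\ip{m_n}{\tilde q_n-q_0}\ge0 .
\]
\end{Proof}

\begin{lemma}\label{chain}
Let $m$ be positive and continuous on $[a,1]\times[0,1]$, and suppose that any $r$ of the functions $m(\theta,\cdot)$ are linearly independent. There are types $a=\theta_1<\dots<\theta_r<1$ and functions $q_1,\dots,q_r$ of the form {\rm(\ref{qform})}, with values in $(0,1)$, such that $\beta_{ki}>0$ and $\ip{m_k}{q_k-q_i}=0$ for all $k<i$.
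\end{lemma}
\begin{Proof}
Let $q_1$ be a small positive multiple of $m_1$. Given the first $i$ types, let $P_i$ be the orthogonal projection onto the span of $m_1,\dots,m_i$, and put
\[
q_{i+1}=q_i+2\alpha_i(m_{i+1}-P_im_{i+1}).
\]
The increment is orthogonal to $m_1,\dots,m_i$, and $\alpha_{i+1}=2\alpha_i$. As $\theta_{i+1}\downarrow\theta_i$, we have $q_{i+1}\to q_i$ uniformly, $\beta_{i,i+1}\to\alpha_i$, and $\beta_{k,i+1}\to\beta_{ki}$ for $k<i$. It is thus enough to take $\theta_{i+1}$ close to $\theta_i$.
\end{Proof}

\subsubsection{Every downward constraint may be needed}

We prove Theorem \ref{sharp} (i). Apply the two lemmas to $m=e^{-\theta y}$ with $r=n$. The translation only multiplies each utility by a positive constant. By (\ref{gap}), $Y=Y^*$, and all downward constraints bind.

Fix $k<i$, and choose $\zeta$ in the span of $m_1,\dots,m_n$ with $\ip{m_k}{\zeta}=1$ and $\ip{m_l}{\zeta}=0$ for $l\ne k$. The derivative of $q_i$ is negative on the whole interval. So for small $t>0$ the function $q_i+t\zeta$ is decreasing with values in $(0,1)$, and the claim it defines as in Lemma \ref{inverse} differs from $Y_i$ by $O(t)$ uniformly. Substituting this claim for $Y_i$ preserves every constraint of $\D$ except $U_k(Y_k)\ge U_k(Y_i)$. The risk changes by
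\[
\mu_i\big(\|q_i+t\zeta\|^2-\|q_i\|^2\big)+O(t^2)=-2t\mu_i\beta_{ki}+O(t^2),
\]
which is negative for small $t$.\hfill$\Box$

\subsubsection{No finite order of total positivity is enough}

We prove Theorem \ref{sharp} (ii). Let $r=n-2\ge2$ and
\[
m(\theta,y)=(1+\theta(1-y))^{r-1}.
\]
Any $r$ of these functions form a basis of the space $S$ of polynomials of degree less than $r$. Take $m_k$ and $q_k$, $k\le r$, from Lemma \ref{chain}, and write $\alpha=\alpha_r$ and $P=P_{r-1}$. Let $s_1$ and $s_2$ be the functions $m(\theta,\cdot)$ of two further types $\theta_{r+2}>\theta_{r+1}>\theta_r$. We fix these types so close to $\theta_r$ that $\ip{m_r}{s_1-Ps_1}>0$ and
\begin{equation}\label{expansions}
q_r=\alpha's_1-\sum_{k<r}\beta_k'm_k=3\alpha s_2-\alpha s_1-\sum_{k\le r}\beta_k''m_k
\end{equation}
with positive $\alpha'$, $\beta_k'$ and $\beta_k''$. This is possible because, as both types approach $\theta_r$, the coefficients $\alpha'$ and $\beta_r''$ tend to $\alpha$, while $\beta_k'$ and $\beta_k''$ tend to $\beta_{kr}$ for $k<r$.

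Let $\zeta$ be a polynomial of norm one that is orthogonal to $S$. For small $\delta>0$ put
\begin{gather*}
m_{r+1}=s_1+\delta\zeta,\qquad m_{r+2}=s_2,\qquad \xi=m_{r+1}-Pm_{r+1},\qquad t=\frac{(\alpha+\alpha')\delta^2}{\|\xi\|^2},\\
q_{r+1}=q_r+\alpha'\delta\zeta-t\xi,\qquad q_{r+2}=q_r-\alpha\delta\zeta .
\end{gather*}
The function $m_{r+1}$ is positive and strictly decreasing. To check (TP$_r$), consider a determinant of order $l\le r$ at points $x_j=1-y_j$, and divide it by the Vandermonde determinant of these points. The quotient is a polynomial in $(\delta,x_1,\dots,x_l)$. At $\delta=0$, the binomial theorem and the Cauchy-Binet formula write it as a sum over sets of $l$ exponents. Each term is non-negative on $[0,1]^l$, since generalized Vandermonde determinants are, and the term with exponents $0,\dots,l-1$ is a positive constant. By compactness the quotient remains positive for small $\delta$.

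By (\ref{expansions}), and since $t\to0$ with $\delta$, the functions $q_{r+1}$ and $q_{r+2}$ have the form (\ref{qform}) and take values in $(0,1)$. We have $\beta_{r,r+1}=0$, and all other coefficients are positive. The constraints of the types $k<r$ bind, because $\zeta$ and $\xi$ are orthogonal to $m_k$. For the next two types,
\begin{gather*}
\ip{m_r}{q_r-q_{r+2}}=0,\qquad \ip{m_r}{q_r-q_{r+1}}=t\ip{m_r}{s_1-Ps_1}>0,\\
\ip{m_{r+1}}{q_r-q_{r+1}}=\ip{m_{r+1}}{q_r-q_{r+2}}=\alpha\delta^2 .
\end{gather*}
So Lemma \ref{inverse} applies. The last line also shows that type $\theta_{r+1}$ strictly prefers $Y_r$ to his own claim. The survival functions of any {\bf IC} catalogue satisfy $\ip{m_{r+1}}{\tilde q_r-\tilde q_{r+1}}\le0$, so their distance from $(q_i)$ is bounded away from zero. By (\ref{gap}), the value of (\ref{P}) is strictly larger than the value $R(Y)$ of (\ref{RP}).\hfill$\Box$

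\section{Conclusions}\label{Conclusions}

When a principal screens expected utility agents by their risk aversion, total positivity of the marginal utilities can take the place of single crossing. It does not make the incentive constraints local, but it orients them. Under our standing assumptions this is enough to obtain a convex program and comonotone optimal claims for every distribution of types. With finitely many types and states, the optimal catalogue can therefore be computed by convex optimization.

We have used that types are ordered and that the outside option is riskless, and we have removed the liability bounds only for exponential agents facing an entropic principal with bounded income. Agents with privately known risky endowments, and markets with several principals, are not covered by our results.

\appendix
\section{Totally positive marginal utilities}

We recall the classical facts behind the examples of Section \ref{Setup}; see Karlin \cite{ka}. For $s_1<\dots<s_l$ and $x_1<\dots<x_l$ one has $\det(e^{s_ix_j})>0$. Taking $s_i=\theta_i$ and $x_j=-g(y_j)$ shows that $m=e^{-\theta g}$ satisfies (TP) for every strictly increasing $g$. Taking logarithms of the nodes shows that generalized Vandermonde determinants with increasing exponents and increasing positive nodes are positive. By continuity they are non-negative if the smallest node is zero.

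Suppose next that the agents share a utility function whose derivative is $\int_0^\infty e^{-tx}\,\sigma(dt)$ for $x>0$, where the measure $\sigma$ has infinite support. Power and logarithmic utilities are of this kind. Let their wealth $w(\theta)>-y_-$ be continuous and strictly decreasing in $\theta$. The integral form of the Cauchy-Binet formula gives
\[
\det\big(m(\theta_i,y_j)\big)=\int_{t_1<\dots<t_l}\det\big(e^{-w(\theta_i)t_k}\big)\det\big(e^{-t_ky_j}\big)\,\sigma(dt_1)\cdots\sigma(dt_l)>0
\]
for increasing $\theta_i$ and decreasing $y_j$. So (TP) holds in this case as well.

\end{document}
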